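\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\nm}[1]{\left\|#1\right\|}

\title{A quantum system with exactly polynomial privacy amplification against non-signalling memory attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arnon-Friedman and Ta-Shma showed that a non-signalling adversary who exploits the memory of the devices can bias any hash of $n$ outputs of the chained Bell system by $\Omega(1/n)$, and asked whether linear privacy amplification is possible at all. We construct a different quantum system for which privacy amplification is possible, but only at a polynomial rate. The optimal distance from uniform of one key bit is $\Theta(1/\sqrt n)$ if Alice's inputs are fixed in advance, and $\Theta(1/n)$ if she may choose them secretly as a function of her earlier outputs. Both lower bounds hold for every finite system in which, for each of Alice's inputs, the adversary can predict the part of the output that is perfectly correlated with Bob's outputs. If this part is always at most one bit, the only alternative is exponential privacy amplification. As in the original model, Alice and Bob are promised exactly the statistics of $n$ independent copies. The positive results rely on exact correlations.
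\end{abstract}

\section{Introduction}

\subsubsection*{Non-signalling adversaries and memory}

The outcomes of a Bell experiment can be secret even from an adversary, Eve, who is not bound by quantum theory. It suffices that she cannot make the devices signal. Barrett, Hardy and Kent \cite{BHK} turned this observation into a key distribution protocol, and efficient protocols which tolerate noise followed \cite{Masanes,HRW10}. These protocols forbid signalling between any two rounds, so in effect each round needs its own shielded device. The protocol of \cite{BCK} needs only two devices, but does not tolerate constant noise.

A device that is used repeatedly can remember its past. What can still be enforced is that Alice's and Bob's devices do not signal to each other, and that later rounds do not signal to earlier ones. These are the time-ordered non-signalling conditions.

\subsubsection*{Privacy amplification}

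In privacy amplification (PA), Alice and Bob share $n$ copies of a system $P$, and Alice wishes to turn her partially secret outputs into one bit which looks uniform to Eve. If no two rounds can signal, the distance from uniform can be made exponentially small \cite{Masanes,HRW10}. If only signalling between Alice and Bob is forbidden, PA from noisy Popescu--Rohrlich boxes is impossible \cite{HRW13}; see also \cite{AHT}.

The time-ordered case was taken up by Arnon-Friedman and Ta-Shma \cite{AT}. For the chained Bell system they proved that every hash function leaves a distance of $\Omega(1/n)$. They asked whether this is tight, whether linear PA (distance $O(1/n)$) is possible at all, and whether some other system allows exponential PA. Salwey and Wolf \cite{SW} later gave stronger attacks, with a constant bias against the majority function. The min-entropy of the raw outputs was studied in \cite{BPA}. Ramanathan, Liu and Wu \cite{RLW} proved that it grows linearly for a large class of Bell tests, and listed time-ordered PA as open.

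One might expect an inverse polynomial lower bound to be only a step towards a constant one, with PA from independent copies being either exponentially good or impossible. We show that this is false. There is a quantum system $P_\star$, made of one maximally entangled pair of qubits and two shared random bits, whose optimal distance from uniform is
\[
\Theta(1/\sqrt n)\ \text{ for hashing protocols},\qquad \Theta(1/n)\ \text{ for sequential protocols}.
\]
A hashing protocol fixes Alice's inputs in advance, as in \cite{AT}. A sequential protocol lets each input depend on her earlier outputs. Eve knows the rule, but is not told the outputs or the resulting inputs. Thus linear PA exists, and the exponent of \cite{AT} is the true one for sequential protocols on $P_\star$.

The lower bounds are general. They concern the \emph{common part} of Alice's output, which is the information about it that is perfectly correlated with Bob's outputs. They hold whenever, for each of Alice's inputs, Eve can predict the common part in a single copy. Conversely, if the common part is one bit which Eve cannot predict, the XOR gives exponential PA. So for systems with at most one common bit per input we obtain a gap theorem, and $P_\star$ shows that both of its exponents are optimal.

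The closest classical result is the classification of generalised Santha--Vazirani sources by Beigi, Bogdanov, Etesami and Guo \cite{BBEG}. It also has an inverse polynomial regime, and a gap between error $n^{-1/2}$ and exponentially small error. There the adversary changes the distribution of the source. Here the source is exactly i.i.d., and Eve only chooses how to be correlated with it.

\section{Preliminaries}

\subsubsection*{Non-signalling systems}

A \emph{system} is a conditional distribution $P(x,y|u,v)$ on finite alphabets such that Alice's marginal $P(x|u)$ does not depend on $v$, and Bob's marginal $P(y|v)$ does not depend on $u$. An \emph{array} on $n$ rounds is any real function $D(x,y|u,v)$ of strings of length $n$. In a tensor product the left factor refers to the earlier rounds.

\begin{defn}[Time-ordered non-signalling]\label{def:tons}
An array $D$ satisfies \emph{Alice's conditions} if, for every $i\in[n]$, the sum $\sum_{x_{\ge i}}D(x,y|u,v)$ does not depend on $u_{\ge i}$. It satisfies \emph{Bob's conditions} if, for every $i\in[n]$, the sum $\sum_{y_{\ge i}}D(x,y|u,v)$ does not depend on $v_{\ge i}$. It is \emph{time-ordered} if it satisfies both.
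\end{defn}

For probability distributions this is the definition of \cite{AT}. Each party's conditions are preserved by linear combinations and by tensor products.

\subsubsection*{Non-signalling adversaries}

A strategy of Eve is a \emph{partition} $P^{\otimes n}=\sum_z p^zP^z$, where $(p^z)$ is a probability distribution and each $P^z$ is a time-ordered conditional distribution. Eve learns $z$.

\begin{defn}[Protocols]
A \emph{sequential protocol} $K$ consists of rules $u_i=u_i(x_{<i})$ for Alice's inputs, and a key bit $f(x)\in\{\pm1\}$. It is a \emph{hashing protocol} if the inputs do not depend on the outputs. Its \emph{distance from uniform} is
\[
d(K)=\max\ \tfrac12\sum_z p^z\,\bigl|\E_{P^z}f\bigr|,
\]
where the maximum is over all partitions.
\end{defn}

Alice has no private randomness, as this would make the task trivial. A public seed does not help her, because Eve may choose the partition after seeing it.

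\subsubsection*{Functionals}

As in \cite{Masanes,HRW10}, we bound Eve by rewriting the key as a combination of Bell expressions. Let $\cD_n$ be the set of time-ordered arrays with $|D|\le P^{\otimes n}$ entrywise. A \emph{functional} is a real function $\Phi(x,y,u,v)$. We set
\[
\langle\Phi,D\rangle=\sum_{x,y,u,v}\Phi(x,y,u,v)D(x,y|u,v),\qquad \nm\Phi=\max_{D\in\cD_n}\langle\Phi,D\rangle .
\]
This is a seminorm, and we write $\Phi\equiv\Phi'$ if $\nm{\Phi-\Phi'}=0$. On zero rounds a functional is a number and its norm is its absolute value.

Let $[h]_{u,v}$ denote the functional which equals $h(x,y)$ at the inputs $(u,v)$ and vanishes at other inputs. Up to $\equiv$, we may change $h$ outside the support of $P^{\otimes n}(\cdot|u,v)$. We may also change $v$ if $h$ depends only on $x$, and $u$ if $h$ depends only on $y$. We write $\one=[1]_{u,v}$, and identify a protocol $K$ with the functional $f(x)\,1[u=u(x)]\,1[v=v^0]$, for an arbitrary fixed $v^0$. Running two protocols one after the other and multiplying their keys gives their tensor product.

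\begin{defn}[Two-sided functional]
A functional $\Psi$ is \emph{two-sided} if $\Psi\equiv\Psi_A\equiv\Psi_B$, where $\Psi_A$ does not depend on $y$ and $\Psi_B$ does not depend on $x$.
\end{defn}

Two-sided functionals form a linear space. Part (c) of the next lemma says that memory does not help Eve against them. The proof is in Appendix \ref{app:norm}.

\begin{lem}\label{lem:norm}
\begin{enumerate}
\item[(a)] For every protocol, $d(K)=\frac12\nm K$.
\item[(b)] Let $\Phi=\sum_\omega 1_\omega\otimes\Psi_\omega$, where $\omega$ ranges over the inputs and outputs of the first $k$ rounds. Then $\nm\Phi\le\sum_\omega P^{\otimes k}(\omega)\nm{\Psi_\omega}$. In particular $\nm{[h]_{u,v}}\le\E|h|$, and $\nm{K\otimes\Psi}\le\nm\Psi$ for every protocol $K$.
\item[(c)] If $\Psi$ is two-sided, then $\nm{\Phi\otimes\Psi}\le\nm\Phi\,\nm\Psi$ for every $\Phi$.
\item[(d)] If $\Psi$ is two-sided, $\Phi\equiv\Phi'$ and $\Psi\equiv\Psi'$, then $\Phi\otimes\Psi\equiv\Phi'\otimes\Psi'$. Tensor products of two-sided functionals are two-sided.
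\end{enumerate}
\end{lem}

\subsubsection*{Common parts}

Fix an input $u$ and ignore outputs of probability zero. For each $v$, let $G_{uv}$ be the bipartite graph which joins $x$ to $y$ when $P(x,y|u,v)>0$. The connected component of $x$ in $G_{uv}$ is the common information of G\'acs and K\"orner \cite{GK}.

\begin{defn}[Predictable common part]
The \emph{common part} $c_u(x)$ is the list, over all $v$, of the components of $x$ in $G_{uv}$. It is \emph{predictable} if $P=\sum_cP^c$ for non-negative non-signalling arrays $P^c$ such that $P^c(x,y|u,v)=0$ whenever $c_u(x)\ne c$.
\end{defn}

The decomposition may depend on $u$. A constant common part is predictable. This covers every system of full support, including the chained Bell system.

\begin{lem}\label{lem:exp}
Suppose that $c_u$ takes exactly two values and is not predictable. Label them by $a(x)\in\{\pm1\}$ and let $\lambda=\nm{[a]_{u,v}}$. Then $\lambda<1$, and the hashing protocol with inputs $u^n$ and key $\prod_ia(x_i)$ has $d(K)\le\lambda^n/2$.
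\end{lem}

\begin{proof}
For some $v$ the graph $G_{uv}$ has two components. On its edges $a(x)$ is a function of $y$, so $[a]_{u,v}$ is two-sided. If $\langle[a]_{u,v},D\rangle=1$ for some $D\in\cD_1$, then $D=aP$ at the inputs $(u,v)$, and the arrays $(P\pm D)/2$ show that $c_u$ is predictable. Hence $\lambda<1$. Now apply Lemma \ref{lem:norm}(a) and (c).
\end{proof}

This case occurs in quantum theory. Take the chained Bell system \cite{BC} with $N\ge2$ inputs per party, and give Bob one more measurement, equal to Alice's first one, as in \cite{AMP}. Alice's first observable is half the sum of $2N$ signed differences along the chain, and the expected absolute value of each difference is $2\sin^2\frac{\pi}{4N}$. So $\lambda\le2N\sin^2\frac\pi{4N}<1$, which answers the question of \cite{AT} about exponential PA.

\section{Main result}

We first describe Eve's attacks, and then a system and two protocols for which these attacks are optimal up to a constant factor. The technical proofs are in the appendices.

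\subsubsection*{The attacks}

The attacks of \cite{AT,SW} shift probability between Alice's outputs without changing Bob's marginal. Such a shift in round $i$ may depend on all of Alice's past. It may also be multiplied by an arbitrary attack on the later rounds. It can bias any function of $x_i$ whose mean given the common part is zero. The common part itself is out of its reach, but by assumption Eve can predict it.

For a sequential protocol, some round carries a $1/n$ fraction of the key, and Eve attacks that round. This is a vector-valued form of the pivotal index argument of \cite{AT}. For a hashing protocol she can do better. All $n$ attacks now use the same predictions, so she can run them together. Their sum is a martingale of typical size $O(\sqrt n)$, and she has to scale it down only by that factor.

\begin{thm}\label{thm:lower}
Let $P$ be a finite system in which $c_u$ is predictable for each of Alice's inputs $u$. There is a constant $\kappa>0$, depending only on $P$, such that for all $n$:
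\begin{enumerate}
\item[(a)] every sequential protocol has $d(K)\ge\kappa/n$;
\item[(b)] every hashing protocol has $d(K)\ge\kappa/\sqrt n$.
\end{enumerate}
\end{thm}

Theorem \ref{thm:lower} is proved in Appendix \ref{app:lower}.

\subsubsection*{The system}

Alice and Bob share the state $(|00\rangle+|11\rangle)/\sqrt2$, a uniform label $r\in\{1,2\}$, and an independent erasure flag $e\in\{0,1\}$ with $\Pr[e=1]=p=1/16$. By measuring $\sigma_z$ either device can obtain the trit $g$, defined to be $0$ if the outcome is $+1$ and $r$ if the outcome is $-1$. The system $P_\star$ is the following. The users see only the listed outputs.

\begin{center}
\begin{tabular}{cl|cl}
$u$ & Alice's output & $v$ & Bob's output\\ \hline
$0$ & $\bot$ if $e=1$, and $g$ otherwise & $0$ & $e$\\
$1$ & $1[g=1]$ & $1$ & $1[g=1]$\\
$2$ & $1[g=2]$ & $2$ & $1[g=2]$\\
$3$ & the outcome of $\sigma_x$ & $\pm$ & the outcome of $(4\sigma_z\pm3\sigma_x)/5$
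\end{tabular}
\end{center}

\begin{lem}\label{lem:pred}
For every input of either party, the common part of $P_\star$ takes at most two values and is predictable.
\end{lem}

So Eve can learn $1[g=1]$, or she can learn $1[g=2]$. However, she cannot learn their sum. Put $w(y)=\frac12-2y$ and
\[
W_\rho=[w(y)]_{0,\rho}\quad(\rho=1,2),\qquad S=W_1+W_2 .
\]
Since $w(1[g=1])+w(1[g=2])$ is the outcome of $\sigma_z$, the functional $S$ represents this outcome, although no input reveals it in full.

\begin{lem}\label{lem:S}
The functionals $W_1$, $W_2$ and $S$ are two-sided, and $\nm S\le3/4$.
\end{lem}

Both lemmas are proved in Appendix \ref{app:system}.

\subsubsection*{The protocols}

If Alice could evaluate $S$, the XOR would give her exponential PA. Her input $0$ evaluates $S$ only when there is no erasure. The idea is to use the erasures to select one round out of $L$, in such a way that the error made by treating this round as $S$ occurs only for a $O(1/L)$ fraction of the erasure patterns. We do this with the syndrome of the Hamming code. The same device concentrates the wrong guesses in the hat guessing game \cite{LS}.

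Let $L=2^k\ge128$, and index $L$ rounds by the vectors $i\in\F_2^k$. Let $(A_i)_{i\in\F_2^k}$ be two-sided protocols on $m$ rounds. Put $\chi(0)=1$, $\chi(1)=\chi(2)=-1$ and $\chi(\bot)=0$. The \emph{block protocol} $K_L$ uses $L+m$ rounds:
\begin{enumerate}
\item Alice uses input $0$ in the first $L$ rounds. She sets $e_i=1[x_i=\bot]$ and computes the syndrome $\sigma=\sum_{i:\,e_i=1}i\in\F_2^k$.
\item If $x_\sigma\ne\bot$, she runs $A_\sigma$ on the next $m$ rounds and outputs its key times $\chi(x_\sigma)$. Otherwise she ignores these rounds and outputs $+1$.
\end{enumerate}

The error will be a sum of at most $L$ terms $w(y_i)A_i$, and it is present only when $\sigma=0$. In the \emph{hashing block} we take $m=0$ and $A_i=1$. The terms then cancel down to $O(\sqrt L)$. In the \emph{sequential block} we take $m=15L$ and use the protocols of the next lemma. Eve can predict any one of them, but her correlations with all of them add up to at most a constant.

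\begin{lem}\label{lem:riesz}
For every $L$ there are $L$ two-sided hashing protocols $A_i$ on $15L$ copies of $P_\star$ such that $\nm{\sum_i\varepsilon_iA_i}\le4$ for all $\varepsilon\in[-1,1]^L$.
\end{lem}

\begin{lem}\label{lem:block}
There is a two-sided functional $F_L$ with $\nm{F_L}\le5/6$ such that $\nm{K_L-F_L}\le4/\sqrt L$ for the hashing block. The same holds with $\nm{K_L-F_L}\le24/L$ for the sequential block.
\end{lem}

These lemmas are proved in Appendices \ref{app:riesz} and \ref{app:block}. It remains to take the XOR of many blocks. The error of a block is damped by all the blocks that come after it, so we put the long blocks last.

\begin{thm}\label{thm:main}
For $n$ copies of the quantum system $P_\star$, the minimum of $d(K)$ is $\Theta(1/\sqrt n)$ over hashing protocols and $\Theta(1/n)$ over sequential protocols. The lower bounds also hold if Bob produces the key instead of Alice.
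\end{thm}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:lower} and Lemma \ref{lem:pred}. For the upper bounds let $\gamma=1/2$ for the hashing block and $\gamma=1$ for the sequential block. By Lemma \ref{lem:norm}(b),(c) and Lemma \ref{lem:block}, every protocol $K$ satisfies
\[
\nm{K\otimes K_L}\le\nm{K\otimes F_L}+\nm{K\otimes(K_L-F_L)}\le\tfrac56\nm K+24L^{-\gamma}.
\]
For $k=7,\dots,t$, in this order, run eight blocks with $L=2^k$, and multiply all the keys. Let $\beta_k$ be the norm after stage $k$, with $\beta_6=1$. Since $(5/6)^8<1/4$ and $\sum_{j\ge0}(5/6)^j=6$, we have $\beta_k\le\beta_{k-1}/4+144\cdot2^{-\gamma k}$. Hence
\[
\beta_t\le4^{6-t}+288\cdot2^{-\gamma t}.
\]
A block has at most $16L$ rounds, so the protocol has at most $2^{t+8}$ rounds. Take the largest $t$ with $2^{t+8}\le n$ and ignore the remaining rounds. This gives $d(K)=O(n^{-\gamma})$.
\end{proof}

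Together with Lemma \ref{lem:exp} and Theorem \ref{thm:lower}, this gives the gap theorem.

\begin{cor}\label{cor:gap}
Let $P$ be a finite system in which every $c_u$ takes at most two values, for example a system in which Alice's outputs are bits. Exactly one of the following holds.
\begin{enumerate}
\item Some $c_u$ is not predictable, and a hashing protocol achieves $d(K)=2^{-\Omega(n)}$.
\item Every $c_u$ is predictable, all hashing protocols have $d(K)=\Omega(1/\sqrt n)$, and all sequential protocols have $d(K)=\Omega(1/n)$.
\end{enumerate}
Neither bound in the second case can be improved for the class of systems with at most two values per common part, even for its quantum members.
\end{cor}

\subsubsection*{Concluding remarks and open questions}

We have shown that memory attacks can slow privacy amplification down to a polynomial rate without preventing it, and that the rate can depend on whether Alice chooses her inputs adaptively.

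The result has two limitations. First, it assumes the statistics $P_\star^{\otimes n}$ and does not test them, so it is not a key distribution protocol. Second, the perfect correlations are essential. If all common parts are constant, as they are for the chained Bell system or after adding white noise, the hashing bound improves to a constant (Remark \ref{rem:const}). In particular, the tightness we prove is for $P_\star$, and does not hold for hashing on the system studied in \cite{AT}.

Corollary \ref{cor:gap} does not cover common parts which take three or more values and are not predictable. Can these give other rates, such as $n^{-2}$ or $2^{-\sqrt n}$? Also, one of Alice's inputs in $P_\star$ has four outputs. Can the rate $\Theta(1/n)$ occur when all her outputs are bits?

\begin{thebibliography}{99}
\bibitem{BHK} J. Barrett, L. Hardy and A. Kent. No signaling and quantum key distribution. \emph{Phys. Rev. Lett.} 95, 010503 (2005).
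\bibitem{Masanes} Ll. Masanes. Universally composable privacy amplification from causality constraints. \emph{Phys. Rev. Lett.} 102, 140501 (2009).
\bibitem{HRW10} E. H\"anggi, R. Renner and S. Wolf. Efficient device-independent quantum key distribution. \emph{EUROCRYPT 2010}, 216--234.
\bibitem{BCK} J. Barrett, R. Colbeck and A. Kent. Unconditionally secure device-independent quantum key distribution with only two devices. \emph{Phys. Rev. A} 86, 062326 (2012).
\bibitem{HRW13} E. H\"anggi, R. Renner and S. Wolf. The impossibility of non-signaling privacy amplification. \emph{Theor. Comput. Sci.} 486, 27--42 (2013).
\bibitem{AHT} R. Arnon-Friedman, E. H\"anggi and A. Ta-Shma. Towards the impossibility of non-signalling privacy amplification from time-like ordering constraints. arXiv:1205.3736.
\bibitem{AT} R. Arnon-Friedman and A. Ta-Shma. Limits of privacy amplification against non-signalling memory attacks. \emph{Phys. Rev. A} 86, 062333 (2012).
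\bibitem{SW} B. Salwey and S. Wolf. Stronger attacks on causality-based key agreement. arXiv:1601.07833.
\bibitem{BPA} B. Bourdoncle, S. Pironio and A. Ac\'in. Quantifying the randomness of copies of noisy Popescu--Rohrlich correlations. \emph{Phys. Rev. A} 98, 042130 (2018).
\bibitem{RLW} R. Ramanathan, Y. Liu and Y. Wu. Accumulation of device-independent quantum randomness against time-ordered no-signalling adversaries. arXiv:2506.17020.
\bibitem{BBEG} S. Beigi, A. Bogdanov, O. Etesami and S. Guo. Complete classification of generalized Santha--Vazirani sources. arXiv:1709.03053.
\bibitem{GK} P. G\'acs and J. K\"orner. Common information is far less than mutual information. \emph{Probl. Control Inf. Theory} 2, 149--162 (1973).
\bibitem{BC} S. L. Braunstein and C. M. Caves. Wringing out better Bell inequalities. \emph{Ann. Phys.} 202, 22--56 (1990).
\bibitem{AMP} A. Ac\'in, S. Massar and S. Pironio. Efficient quantum key distribution secure against no-signalling eavesdroppers. \emph{New J. Phys.} 8, 126 (2006).
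\bibitem{LS} H. W. Lenstra and G. Seroussi. On hats and other covers. \emph{IEEE ISIT 2002}.
\bibitem{Rudin} W. Rudin. \emph{Fourier Analysis on Groups}. Interscience, 1962.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:norm}}\label{app:norm}

(a) Given a partition, let $D=\sum_z\pm p^zP^z$, where the sign of each term is that of $\E_{P^z}f$. Then $D\in\cD_n$ and $\langle K,D\rangle=\sum_zp^z|\E_{P^z}f|$. Conversely, if $D\in\cD_n$ then the arrays $(P^{\otimes n}\pm D)/2$ are non-negative and time-ordered, so their total masses do not depend on the inputs. After normalisation they form a partition with $\sum_zp^z|\E_{P^z}f|\ge\langle K,D\rangle$.

(b) Let $D\in\cD_{k+m}$. The slice $D(\omega,\cdot)$ is time-ordered, by the conditions with $i>k$, and it is bounded by $P^{\otimes k}(\omega)P^{\otimes m}$. So it lies in $P^{\otimes k}(\omega)\,\cD_m$. Now sum over $\omega$.

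(c) Let $\Phi$ act on $k$ rounds and $\Psi$ on $m$ rounds. For $D\in\cD_{k+m}$ define $D_\Psi(\omega)=\langle\Psi,D(\omega,\cdot)\rangle$. By the proof of (b), we have $|D_\Psi|\le\nm\Psi P^{\otimes k}$, and $D_\Psi$ is unchanged if $\Psi$ is replaced by an equivalent functional. Use $\Psi_B$, and let primes denote the last $m$ rounds. For $i\le k$,
\[
\sum_{x_i,\dots,x_k}D_\Psi(x,y|u,v)=\sum_{y',u',v'}\Psi_B(y',u',v')\sum_{x_i,\dots,x_k,\,x'}D(xx',yy'|uu',vv').
\]
The inner sum does not depend on $u_i,\dots,u_k$. So $D_\Psi$ satisfies Alice's conditions. Using $\Psi_A$ gives Bob's conditions in the same way. Hence $D_\Psi\in\nm\Psi\,\cD_k$, and $\langle\Phi\otimes\Psi,D\rangle=\langle\Phi,D_\Psi\rangle\le\nm\Phi\nm\Psi$.

(d) We have $(\Phi-\Phi')\otimes\Psi\equiv0$ by (c), and $\Phi'\otimes(\Psi-\Psi')\equiv0$ by (b). If $\Phi$ is two-sided as well, this gives $\Phi\otimes\Psi\equiv\Phi_A\otimes\Psi_A\equiv\Phi_B\otimes\Psi_B$. \qed

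\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsubsection*{Shifts that Bob cannot see}

For an input $u$, define an \emph{extended output} $\tx=(x,(y_v)_v)$ with distribution
\[
\mu_u(\tx)=P(x|u)\prod_vP(y_v|x,u,v).
\]
For a function $a$ of $x$, write $\bar a=\E[a\,|\,c_u]$.

\begin{lem}\label{lem:lift}
There is a linear map $(\Lambda_ua)(\tx)=\sum_{x'}\Lambda_u(\tx,x')a(x')$ such that
\[
\Lambda_u\bar a=0,\qquad\E[\Lambda_ua\,|\,x]=a-\bar a,\qquad\E[\Lambda_ua\,|\,y_v]=0\ \text{ for every }v.
\]
\end{lem}

\begin{proof}
Let $a_0=a-\bar a$. The outputs of Alice in a component of $G_{uv}$ form a union of classes of $c_u$, so $P(x|u)a_0(x)$ sums to zero over each component. Hence a fixed spanning forest of $G_{uv}$ carries a unique flow $J_v$ with $\sum_yJ_v(x,y)=P(x|u)a_0(x)$ and $\sum_xJ_v(x,y)=0$. This flow is linear in $a_0$. Let $a_v(x,y)=J_v(x,y)/P(x,y|u,v)$, so that $\E[a_v|x]=a_0$ and $\E[a_v|y_v]=0$. Put
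\[
\Lambda_ua=a_0(x)+\sum_v\bigl(a_v(x,y_v)-a_0(x)\bigr).
\]
The $y_v$ are independent given $x$. Therefore $\E[\Lambda_ua\,|\,x,y_v]=a_v(x,y_v)$, and the claims follow.
\end{proof}

Fix $M\ge1$ such that $\sum_{x'}|\Lambda_u(\tx,x')|\le M$ and $\E(\Lambda_ua)^2\le M^2\,\E a^2$ for all $u$, $\tx$ and $a$. Let $q>0$ be the smallest probability of a value of any $c_u$.

To an extended output $\tx$ for the input $u$ we attach the one-round array
\[
\Delta_{\tx}(x',y|u',v)=1[u'=u,\ x'=x,\ y=y_v].
\]
It satisfies Bob's conditions. At Alice's input $u$ we have
\begin{equation}\label{eq:expand}
P^c=\sum_{\tx:\,c_u(x)=c}\mu_u(\tx)\Delta_{\tx},\qquad P=\sum_{\tx}\mu_u(\tx)\Delta_{\tx}.
\end{equation}

\begin{lem}\label{lem:mask}
Let $\Gamma=\sum_{\tx}\mu_u(\tx)g(\tx)\Delta_{\tx}$, where $\E[g|y_v]=0$ for every $v$. If $\Theta$ satisfies Bob's conditions and $D'$ is time-ordered, then $\Theta\otimes\Gamma\otimes D'$ is time-ordered.
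\end{lem}

\begin{proof}
All three factors satisfy Bob's conditions. Say that $\Gamma$ is in round $i$. Alice's conditions with index $j>i$ are inherited from $D'$. For $j\le i$ the sum over $x_{\ge j}$ vanishes, because $\sum_x\Gamma(x,y|u',v)=1[u'=u]\,P(y|v)\,\E[g|y_v=y]=0$.
\end{proof}

\subsubsection*{Sequential protocols}

Let $\beta=\nm K$. For a prefix $h$ of outputs, let $K_h$ be the protocol that Alice runs on the remaining rounds after seeing $h$. Put $b_i=\E\nm{K_{x_{\le i}}}$, where expectations refer to $P^{\otimes n}$. Then $b_0=\beta$ and $b_n=1$.

Fix $i$. For a prefix $h$ of length $i-1$, let $u=u_i(h)$, and let $\bar K_{hx}$ be the average of $K_{hx'}$ conditioned on $c_u(x')=c_u(x)$. We prove two inequalities.

First, for each value $c$ choose $D_c\in\cD_{n-i}$ attaining the norm of $\bar K_{hx}$ on the class $c$. By predictability, $\sum_cP^c\otimes D_c\in\cD_{n-i+1}$. Its pairing with $K_h$ is $\E_x\langle K_{hx},D_{c_u(x)}\rangle=\E_x\nm{\bar K_{hx}}$. Averaging over $h$ gives
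\begin{equation}\label{eq:seq1}
\E\nm{\bar K_{hx}}\le b_{i-1}.
\end{equation}

Second, choose $D_{hx}\in\cD_{n-i}$ attaining the norm of $K_{hx}-\bar K_{hx}$, and define $\bar D_{hx}$ by the same conditional average. Let $\Theta_h$ be $P^{\otimes(i-1)}$ multiplied by the indicator that Alice's outputs are $h$ and that her inputs are those prescribed by the protocol along $h$. It satisfies Bob's conditions. With $u=u_i(h)$, put
\[
D=\sum_h\sum_{x'}\Theta_h\otimes\Bigl(\sum_{\tx}\mu_u(\tx)\Lambda_u(\tx,x')\Delta_{\tx}\Bigr)\otimes D_{hx'} .
\]
This array is time-ordered by Lemmas \ref{lem:lift} and \ref{lem:mask}. By \eqref{eq:expand} and the choice of $M$ we have $|D|\le MP^{\otimes n}$. Conditional expectation is self-adjoint, so
\begin{equation}\label{eq:seq2}
M\beta\ge\langle K,D\rangle=\E\langle K_{hx},D_{hx}-\bar D_{hx}\rangle=\E\langle K_{hx}-\bar K_{hx},D_{hx}\rangle=\E\nm{K_{hx}-\bar K_{hx}} .
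\end{equation}

Adding \eqref{eq:seq1} and \eqref{eq:seq2} gives $b_i\le b_{i-1}+M\beta$. Hence $1\le(1+Mn)\beta$, which proves (a).

\subsubsection*{Hashing protocols}

Let the inputs be $u=u_1\dots u_n$, let the key be $f$, and again let $\beta=\nm K$. Draw independent $\tx_i\sim\mu_{u_i}$, write $c_i=c_{u_i}(x_i)$, and let $P=\sum_cP_i^c$ be the decomposition which predicts $c_i$. Put
\[
f_i=\E[f\,|\,x_{\le i},c_{>i}]=\E[f\,|\,\tx_{\le i},c_{>i}],\qquad d_i=f_i-f_{i-1}.
\]
The array $\sum_c\operatorname{sign}f_0(c)\,P_1^{c_1}\otimes\dots\otimes P_n^{c_n}$ lies in $\cD_n$, so $\beta\ge\E|f_0|\ge\E f_0^2$. We are done if $\E f_0^2\ge1/2$. So assume that $\sum_i\E d_i^2=1-\E f_0^2>1/2$.

Let $g_i$ be the result of applying $\Lambda_{u_i}$ to $f_i$ in the variable $x_i$. Since $f_{i-1}$ is the average of $f_i$ over $x_i$ given $c_i$, applying $\Lambda_{u_i}$ to $d_i$ gives the same function. Thus
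\[
|g_i|\le M,\qquad\E g_i^2\le M^2\,\E d_i^2,\qquad\E[g_i\,|\,\tx_{<i},x_i,c_{>i}]=d_i .
\]

We add up the $g_i$, omitting those that could make the sum too large. The decision to omit $g_i$ must not depend on round $i$, not even on $c_i$. Let $\tau=2M\sqrt{n/q}$ and $Z_0=0$. Given $Z_{i-1}$, which is a function of $(\tx_{<i},c_i,c_{>i})$, define
\[
\theta_i(\tx_{<i},c_{>i})=1\Bigl[\max_{c'}|Z_{i-1}(\tx_{<i},c',c_{>i})|\le\tau\Bigr],\qquad Z_i=Z_{i-1}+\theta_ig_i .
\]
By induction, $|Z_i|\le\tau+M$ everywhere.

The $Z_i$ form a martingale for the filtration generated by $(\tx_{\le i},c_{>i})$, so $\E Z_i^2\le M^2$. Given $\theta_i=0$, the independent variable $c_i$ takes a value with $|Z_{i-1}|>\tau$ with probability at least $q$. By Chebyshev's inequality,
\[
\Pr[\theta_i=0]\le\frac{M^2}{q\tau^2}=\frac1{4n}.
\]
Also $\E[d_i^2\,|\,\tx_{<i},c_{>i}]\le1$, because $|f_i|\le1$. Therefore
\begin{equation}\label{eq:corr}
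\E[fZ_n]=\sum_i\E[\theta_if_ig_i]=\sum_i\E[\theta_id_i^2]\ge\sum_i\E d_i^2-\sum_i\Pr[\theta_i=0]\ge\frac14 .
\end{equation}

It remains to realise $Z_n$ by an array. For a function $H$ of $(\tx_{\le i},c_{>i})$, put
\[
R_i(H)=\sum_{\tx_{\le i},\,c_{>i}}\Bigl(\prod_{l\le i}\mu_{u_l}(\tx_l)\Bigr)H(\tx_{\le i},c_{>i})\;\Delta_{\tx_1}\otimes\dots\otimes\Delta_{\tx_i}\otimes P_{i+1}^{c_{i+1}}\otimes\dots\otimes P_n^{c_n},
\]
and let $D=\sum_iR_i(\theta_ig_i)$. For fixed $(\tx_{<i},c_{>i})$ the factor $\theta_i$ is constant, and the sum over $\tx_i$ has the form required in Lemma \ref{lem:mask}. So $D$ is time-ordered.

Consider any input string $u'$ of Alice, and let $j$ be the length of its longest common prefix with $u$. At $u'$ the terms with $i>j$ vanish. By \eqref{eq:expand}, applied in rounds $i+1,\dots,j$, each term with $i\le j$ equals $R_j(\theta_ig_i)$. So at $u'$ we have $D=R_j(Z_j)$, while $P^{\otimes n}=R_j(1)$. It follows that $|D|\le(\tau+M)P^{\otimes n}$ at all inputs. Taking $u'=u$ gives $\langle K,D\rangle=\E[fZ_n]$. By \eqref{eq:corr},
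\[
\beta\ge\frac1{4(\tau+M)}\ge\frac{\sqrt q}{12M\sqrt n}.
\]
So both parts of the theorem hold with $\kappa=\sqrt q/(24M)$. \qed

\begin{rem}\label{rem:const}
If all common parts are constant, we may take $\tau=2M$ instead. Then $\theta_i=1$ exactly for $i\le T$, where $T$ is the first time at which $|Z_T|>\tau$, or $T=n$ if there is none. The loss in \eqref{eq:corr} is
\[
\sum_i\E[(1-\theta_i)d_i^2]=\E(f-f_T)^2\le\Pr[T<n]\le M^2/\tau^2=1/4 .
\]
Hence every hashing protocol has $\beta\ge1/(12M)$.
\end{rem}

\section{Proofs of Lemmas \ref{lem:pred} and \ref{lem:S}}\label{app:system}

\begin{proof}[Proof of Lemma \ref{lem:pred}]
The graph $G_{00}$ has two components, given by $e$. For $v\ne0$ the output $\bot$ is adjacent to both of Bob's outputs, so $G_{0v}$ is connected. Thus the common part is $e$ for Alice's input $0$, and also for Bob's input $0$. It is predictable, by conditioning on the shared variable $e$.

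The graphs $G_{3v}$ and $G_{u\pm}$ are complete. So the inputs $3$ and $\pm$ have constant common parts.

For the input $\rho\in\{1,2\}$ of either party, the common part is the whole output $1[g=\rho]$. By symmetry take $\rho=1$. For $t\in[0,1]$, let $Q_t$ be the system with inputs $\{\mathsf z,\mathsf x\}$ for Alice and $\{\mathsf z,+,-\}$ for Bob, uniform outputs in $\{\pm1\}$, and correlators
\[
E_{\mathsf{zz}}=1,\qquad E_{\mathsf{xz}}=0,\qquad E_{\mathsf z\pm}=4/5,\qquad E_{\mathsf x\pm}=\pm t .
\]
The system $P_\star$ is obtained from $Q_{3/5}$, $r$ and $e$ by local processing. Replace $Q_{3/5}$ by $Q_{1/5}$ when $r=1$, and by $Q_1$ when $r=2$. Only the input pairs $(3,\pm)$ depend on $t$, and their outputs do not involve $r$. Since $t$ averages to $3/5$, the resulting system is still $P_\star$.

The system $Q_{1/5}$ has a local model with two shared uniform signs $s,s'$. Both parties output $s$ on $\mathsf z$, and Alice outputs $s'$ on $\mathsf x$. On $\pm$, Bob outputs $s$ with probability $4/5$ and $\pm s'$ otherwise. Give Eve the label $r$, and also $s$ when $r=1$. The conditional systems are non-signalling, and in each of them $1[g=1]$ is constant.
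\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:S}]
We have $W_\rho\equiv[w(y)]_{\rho,\rho}\equiv[w(x)]_{\rho,\rho}$, so $W_\rho$ and $S$ are two-sided. For Alice's input $0$ write $e=1[x=\bot]$. Then
\begin{equation}\label{eq:chi}
\chi(x)=\sum_{\rho=1,2}(1-e)\,w(1[x=\rho]).
\end{equation}
At the inputs $(0,\rho)$ we have $1[x=\rho]=y$ whenever $e=0$. Therefore $S-[\chi]_{0,0}\equiv\sum_\rho[e\,w(y)]_{0,\rho}$. Here $y$ is independent of $e$ and equals $1$ with probability $1/4$, so $\E w(y)=0$ and $\E|w(y)|=\E w(y)^2=3/4$. This gives $\nm{S-[\chi]_{0,0}}\le2p\cdot\frac34=\frac3{32}$.

Next, the non-signalling conditions give the CHSH-type identity
\[
2[\chi]_{0,0}\equiv[\chi(x)-y]_{0,+}+[y-x]_{3,+}+[x+y]_{3,-}+[\chi(x)-y]_{0,-}.
\]
The first and last terms have expected absolute value $p+(1-p)/5=1/4$. The middle terms have expected absolute value $2/5$. Hence $\nm{[\chi]_{0,0}}\le\frac{13}{20}$, and $\nm S\le\frac{13}{20}+\frac3{32}<\frac34$.
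\end{proof}

\section{Proof of Lemma \ref{lem:riesz}}\label{app:riesz}

For a letter $\alpha=\alpha_1\alpha_2\in\F_2^2$, let $T_\alpha=[(-1)^{\alpha_1x+\alpha_2y}]_{1,2}$. Then
\[
T_{00}=\one,\qquad T_{10}\equiv W_1+\tfrac12\one,\qquad T_{01}\equiv W_2+\tfrac12\one .
\]
Each of these is equivalent to a one-round protocol of Alice: she outputs $+1$, or $(-1)^x$ on input $1$, or $(-1)^x$ on input $2$, respectively. At the inputs $(1,2)$ the outputs are never both $1$, so $(-1)^{x+y}=(-1)^x+(-1)^y-1$ on the support. Hence $T_{11}\equiv S$, and all four functionals are two-sided.

Let $m=15L$. For a word $\alpha\in(\F_2^2)^m$, let $T_\alpha$ be the tensor product over its letters. Thus $T_\alpha=[\psi_\alpha]_{1^m,2^m}$ for a character $\psi_\alpha(x,y)\in\{\pm1\}$, and $\psi_\alpha\psi_{\alpha'}=\psi_{\alpha+\alpha'}$. Let $N(\alpha)$ be the number of letters $11$ in $\alpha$. By Lemmas \ref{lem:norm}(c) and \ref{lem:S},
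\[
\nm{T_\alpha}\le(3/4)^{N(\alpha)}.
\]
If $N(\alpha)=0$, then $T_\alpha$ is equivalent to a two-sided hashing protocol by Lemma \ref{lem:norm}(d). In that case $\E\psi_\alpha=2^{-|\alpha|}$, where $|\alpha|$ is the number of non-zero letters.

Choose words $\alpha^1,\dots,\alpha^L$ with independent letters, uniform in $\{00,10,01\}$. For $J\subseteq[L]$ put $\alpha^J=\sum_{i\in J}\alpha^i$. A sum of two such letters takes each of the four values with probability at least $2/9$. Adding further independent letters preserves this bound. So for $|J|\ge2$ the expectation of $(3/4)^{N(\alpha^J)}$ is at most $(1-\frac29\cdot\frac14)^m=(17/18)^m$. The expectation of $2^{-|\alpha^i|}$ is $(2/3)^m$, which is smaller. Since $2^L(17/18)^{15L}<1$, we can fix words with
\begin{equation}\label{eq:code}
\sum_i2^{-|\alpha^i|}+\sum_{|J|\ge2}\nm{T_{\alpha^J}}\le1 .
\end{equation}
Let $A_i$ be the protocol equivalent to $T_{\alpha^i}$.

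Given $\varepsilon\in[-1,1]^L$, consider the Riesz product $h=\prod_i(1+\varepsilon_i\psi_{\alpha^i})\ge0$, as in the theory of Sidon sets \cite{Rudin}. Expanding it gives
\[
[h]_{1^m,2^m}\equiv\one+\sum_i\varepsilon_iA_i+\sum_{|J|\ge2}\Bigl(\prod_{i\in J}\varepsilon_i\Bigr)T_{\alpha^J}.
\]
Since $P_\star^{\otimes m}\in\cD_m$, we have $|\E\psi_\alpha|\le\nm{T_\alpha}$. So \eqref{eq:code} gives $\nm{[h]_{1^m,2^m}}\le\E|h|=\E h\le2$. The first term on the right has norm $1$, and the last sum has norm at most $1$. Therefore $\nm{\sum_i\varepsilon_iA_i}\le4$. \qed

\section{Proof of Lemma \ref{lem:block}}\label{app:block}

Let $\sigma_{-i}=\sum_{j\ne i:\,e_j=1}j$ and $\phi_i=1[\sigma_{-i}=i]$. The function $\phi_i$ does not depend on round $i$, and
\begin{equation}\label{eq:phi}
(1-e_i)\phi_i=(1-e_i)\,1[\sigma=i],\qquad e_i\phi_i=e_i\,1[\sigma=0].
\end{equation}
Every non-trivial character of $\F_2^k$ equals $-1$ at exactly $L/2$ points. By Fourier inversion, $\Pr[\sigma=0]$ and $\Pr[\sigma_{-i}=0]$ are therefore at most
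\[
\frac1L+(1-2p)^{L/2-1}\le\frac2L ,
\]
where we used $L\ge128$. It follows that $\Pr[e_\sigma=1]=p\sum_i\Pr[\sigma_{-i}=0]\le1/8$. Also, by \eqref{eq:phi}, $\sum_i\E\phi_i=\Pr[e_\sigma=0]/(1-p)$.

Below, the subscript $0,\rho$ stands for the constant input strings $0^L,\rho^L$. Define
\[
F_L=[e_\sigma]_{0,0}\otimes\one+\sum_i\sum_{\rho=1,2}[\phi_i\,w(y_i)]_{0,\rho}\otimes A_i .
\]

\paragraph{The norm of $F_L$.} For $b\in\{0,1\}$, the one-round functional $E_b=[1[e=b]]_{0,v}$ is, up to $\equiv$, independent of $v$. It is two-sided, because Bob's input $0$ reveals $e$, and its norm is at most $\Pr[e=b]$. Expand $\phi_i$ over the erasure patterns of the rounds other than $i$. By Lemma \ref{lem:norm}(d),
\[
\sum_\rho[\phi_i\,w(y_i)]_{0,\rho}\equiv\sum_{(e_j)_{j\ne i}:\ \phi_i=1}\ \Bigl(\bigotimes_{j\text{ before }i}E_{e_j}\Bigr)\otimes S\otimes\Bigl(\bigotimes_{j\text{ after }i}E_{e_j}\Bigr).
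\]
This is two-sided, and by Lemma \ref{lem:norm}(c) its norm is at most $\frac34\E\phi_i$. In the same way $[e_\sigma]_{0,0}$ is two-sided, with norm at most $\Pr[e_\sigma=1]$. Each $A_i$ is two-sided with norm at most $1$. So $F_L$ is two-sided, and
\[
\nm{F_L}\le\Pr[e_\sigma=1]+\frac34\cdot\frac{16}{15}\Pr[e_\sigma=0]\le\frac45+\frac1{40}<\frac56 .
\]

\paragraph{The error.} By the definition of the block and the first identity in \eqref{eq:phi},
\[
K_L\equiv[e_\sigma]_{0,0}\otimes\one+\sum_i[\phi_i\,\chi(x_i)]_{0,0}\otimes A_i .
\]
Expand $\chi$ by \eqref{eq:chi}. In the term with index $\rho$, change Bob's input string to $\rho^L$ and replace $1[x_i=\rho]$ by $y_i$. This is allowed by Lemma \ref{lem:norm}(d), since $A_i$ is two-sided. We obtain the formula for $F_L$ with $\phi_i$ replaced by $(1-e_i)\phi_i$. By the second identity in \eqref{eq:phi},
\[
F_L-K_L\equiv\sum_{\rho=1,2}\sum_i\bigl[1[\sigma=0]\,e_i\,w(y_i)\bigr]_{0,\rho}\otimes A_i .
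\]
For each $\rho$, all the terms use the same inputs in the first $L$ rounds. So Lemma \ref{lem:norm}(b) gives
\[
\nm{F_L-K_L}\le\sum_{\rho=1,2}\E\Bigl[1[\sigma=0]\,\Bigl\|\sum_ie_i\,w(y_i)A_i\Bigr\|\Bigr].
\]

In the hashing block, $A_i=1$. Given the erasure pattern, the $w(y_i)$ are independent, with mean $0$ and variance $3/4$. The conditional expectation of the norm is then at most $\sqrt L$, and the error is at most $2\cdot\frac2L\cdot\sqrt L=4/\sqrt L$.

In the sequential block, $|w|\le3/2$, so the norm is at most $6$ by Lemma \ref{lem:riesz}. The error is at most $2\cdot\frac2L\cdot6=24/L$. \qed

\end{document}
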